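# A Short Proof of a Corrected Guarantee for SOSIA's Sparse Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—SOSIA answers maximum inner product queries by turning sparse vectors into random sets and counting minHash collisions. Its main theorem asserts that, if the best point $x^*$ satisfies $q^\top x^*\ge\gamma(|q|+|x^*|)$, the search returns a $c^2$-approximate answer with probability at least $1/2-1/e$. We show that this statement is false as printed, for three independent reasons. We then give a short proof of the same guarantee, with the same hypothesis and the same number of hash tables, after three changes to the algorithm: a higher starting level, a transformation base enlarged by a factor $1/\gamma$, and one extra test per candidate. The proof also covers the unchanged algorithm under three additional conditions, none of which can be dropped. The results concern nonnegative vectors, a single answer, fully random hashing, $n\ge2$ data points, and a verification budget $1\le T\le n$.**

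***Index Terms*—Maximum Inner Product Search, Sparse Vectors, MinHash**

## I. Introduction

Retrieval with sparse embeddings asks for a data point whose inner product with a query $q$ is nearly maximal. Zhao et al. [1] proposed SOSIA for this task. It replaces each vector by a random set, scores the points by their minHash collisions with the query, and computes at most $T+1$ exact inner products. Theorem 1 of [1] states that the answer is within a factor $c^2$ of the optimum $I^*=q^\top x^*$ with probability at least $1/2-1/e$, provided that

$$I^*\ge\gamma\,(|q|+|x^*|),\tag{P}$$

where $|\cdot|$ is the $\ell_1$ norm.

That theorem cannot be proved as printed, because it is false. The starting level of the search need not be an upper bound on $I^*$. The transformation can erase $x^*$ when $\gamma$ is small. Most seriously, (P) says nothing about the other points, and a point of large norm gets a high score from a single collision. For $c=1/2$, $n=10^6$ and $T=10^4$, such points can push the success probability below $0.081$, whereas $1/2-1/e>0.132$.

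We therefore prove a repaired statement. Our contributions are as follows.

- **A corrected guarantee.** After three changes to the algorithm, (P) alone gives ratio $c^2$ with probability at least $1/2-1/e$ (Corollary 1). The threshold parameter, the number of tables and the budget are those of [1], constants included. The same argument applies to the unchanged algorithm under three additional conditions (Theorem 1). The setting is that of Section III.
- **A short proof.** The score is a weighted average of the true set overlap and a linear estimate of it. Both stages of randomness are therefore handled together, by one variance and one exponential moment. The search itself is analyzed at a single fixed threshold, with no argument over its rounds.
- **Counterexamples.** If any one of the three conditions is dropped, the success probability of the unchanged algorithm can be arbitrarily small (Theorem 2).

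Section II discusses earlier work, and Sections III and IV fix the setting and the algorithm. Section V proves the guarantee, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

### A. MinHash for Inner Product Search

MinHash is due to Broder [2], and selecting candidates by collision counts goes back to C2LSH [3]. It is known that set sizes interfere with overlap search. Shrivastava and Li [4] assume bounded sparsity when they analyze minHash for inner products, and LSH Ensemble [5] partitions sets by size to limit false positives.

Haeupler, Manasse and Talwar [6] analyze randomized rounding followed by minHash for weighted Jaccard similarity. Their scheme declines to compare sets of very different weights, which is close in spirit to our extra test. Besta et al. [7] give exponential bounds for SOSIA's overlap estimator on fixed sets. Bessa et al. [8] and Sunkara et al. [9] analyze other minHash sketches for inner products and related similarities.

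### B. Analysis of SOSIA

The only earlier argument for the guarantee that we know is in [1]. It applies a concentration statement (Lemma 4 there) at the last two levels of the search, which are themselves random. The details of that lemma are deferred to a technical report that we could not consult. We use none of the lemmas of [1].

Our probabilistic tools are classical, and we prove the forms we need. Lemma 2 rests on the two-step case of Doob's maximal inequality [10]. Its use in Lemma 4(a) is Marshall's maximal form of Cantelli's inequality [11]. Lemma 4(b) is a Chernoff bound with a square-root exponent like Okamoto's [12]. Counting false positives by Markov's inequality is the standard step from locality-sensitive hashing [13], also used in [1].

## III. Preliminaries

### A. Problem Definition

The dataset $\mathcal D\subset[0,1]^d$ has $n\ge2$ points. The query $q\in[0,1]^d$ is fixed independently of the index and is scaled so that its largest entry is $1$. We fix $c,\gamma\in(0,1)$ and an integer $1\le T\le n$. Let $x^*\in\mathcal D$ maximize $q^\top x$, and let $I^*=q^\top x^*$.

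**Definition 1.** A point $x\in\mathcal D$ is *bad* if $q^\top x<c^2I^*$. A search *succeeds* if it returns a point that is not bad.

Since $|q|\ge1$ and $I^*\le\min\{|q|,|x^*|\}$, condition (P) implies

$$\gamma\le I^*\le|q|\qquad\text{and}\qquad\gamma\le1/2.\tag{1}$$

### B. MinHash and a Moment Bound

A minHash function orders a finite universe uniformly at random and maps each nonempty set to its first element. Two sets $A,B$ *collide* if they have the same first element, which happens with probability $|A\cap B|/|A\cup B|$. The empty set collides with nothing.

**Fact 1.** *If $Z$ is a sum of independent 0–1 variables and $z>1/2$, then*

$$\mathrm E\,e^{Z/z}\le\exp\Big(\frac{\mathrm EZ}{z-1/2}\Big).$$

Indeed, $1+u\le e^u$ gives $\mathrm Ee^{Z/z}\le\exp((e^{1/z}-1)\mathrm EZ)$, and $j!\ge2^{j-1}$ gives $e^{1/z}-1\le1/(z-1/2)$.

## IV. The SOSIA Framework

This section restates the algorithm of [1] for a single answer and introduces three lemmas, which are proved in Section V-A.

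### A. SOS Transformation

Given an integer base $l$, each coordinate is replaced by $l$ *slots*. The set $\mathcal T(x)$ contains each slot of coordinate $i$ with probability $x[i]$. These choices are independent across slots, data points and the query. Note that $\mathcal T(q)$ is never empty.

### B. Indexing

The index uses $m$ independent minHash functions, independent also of the sets. The parameters of [1] are

$$t=\Big(\frac{1+\sqrt c}2\Big)^2,\qquad m=\bigg\lceil\frac{3c(1-c\gamma)(\sqrt{t/c}-t\gamma)^2}{\gamma(t-\sqrt{tc})^2}\,L\bigg\rceil,\qquad l_0=\frac{4\max\{3c,2\}}{(1-\sqrt c)^2}\ln n,\tag{2}$$

where $L=\ln(2n/T)$, and the base is $l=\lceil l_0\rceil$. We keep $t$ and $m$ throughout. Put $\Delta=\sqrt t-c>0$. The next lemma contains all the arithmetic needed to match these constants.

**Lemma 1.** *If $\gamma\le1/2$ and $\mu\ge l_0$, then*

$$\text{(i)}\ \ \frac1\mu+\frac{1-2\gamma}{\gamma m}\le\frac{(1-t)^2}{e-1},\qquad\text{(ii)}\ \ \frac1\mu+\frac3{\gamma m}\le\frac{2\Delta^2}L,\qquad\text{(iii)}\ \ e^{-\mu}\le\frac1{2n}.$$

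### C. Search

For a point $x$, write $A=\mathcal T(q)$ and $B=\mathcal T(x)$, and let $\alpha$ be the number of hash functions under which they collide. The *score* of $x$ is

$$\sigma(x)=\frac{|A|+|B|}{l}\cdot\frac{\alpha}{m+\alpha}.$$

To analyze it, define

$$X=|A\cap B|,\qquad U=|A\cup B|,\qquad Y=U\alpha/m,\qquad S=l\,\sigma(x).$$

Both $X$ and $U$ are sums of independent 0–1 variables, one per slot, with $\mathrm EX=l\,q^\top x$ and $\mathrm EU\le l(|q|+|x|)$. Given $A$ and $B$, the count $\alpha$ is binomial with parameters $m$ and $X/U$, so $\mathrm E[Y\mid A,B]=X$. The next lemma lets us work with $Y$ in place of the nonlinear quantity $S$.

**Lemma 2.** *Let $K\subset\mathbb R$ be a half-line, and let $\varphi\ge0$ be convex with $\varphi\ge1$ on $K$. Then*

$$\Pr[S\in K\mid A,B]\le\mathrm E[\varphi(Y)\mid A,B].$$

To *verify* $x$ is to compute $q^\top x$. The search keeps a level $I$, initially $I_0$, and a max-heap $H$ ordered by score. It also keeps a value $I_b$, which is $0$ until two points have been verified and is the largest verified inner product afterwards. (Setting $I_b$ after the first verification would affect none of our proofs.)

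**Counting stage.** Scan the points with $\alpha\ge1$ in decreasing order of $|\mathcal T(x)|$. Verify $x$ if $\sigma(x)\ge tI$, and otherwise put it in $H$.

**Refinement stage.** While $H$ is nonempty, inspect its top point. If its score is below $tI$, replace $I$ by $cI$. Otherwise remove the point and verify it.

In either stage, the search stops as soon as $I_b\ge cI$ or $T+1$ points have been verified. It returns the best verified point, if there is one. In [1], $I_0=\sqrt{\|q\|_2}$.

We add one optional test, which is not in [1].

**Guard.** Discard a scanned point $x$ if $\sigma(x)<t\gamma(|q|+|x|)$.

Call a point *high* if $\sigma(x)\ge tI^*$ and, when the guard is used, it passes the guard.

**Lemma 3.** *Suppose that $I_0\ge I^*>0$, that $x^*$ is high, and that at most $T$ bad points are high. Then the search succeeds.*

## V. Theoretical Analysis

### A. Proofs of the Lemmas

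*Proof of Lemma 1.* Put $s=\sqrt c$. Then $1-t\ge\frac34(1-s)$, $\Delta=\frac12(1-s)(1+2s)$ and $\ln2\le L\le2\ln n$. From (2), using $c\le s$ and $\sqrt{tc}\le s$,

$$\mu\ge\frac{8\ln n}{(1-s)^2},\qquad\gamma m\ge\frac{12(1-c\gamma)(1-\sqrt{tc}\,\gamma)^2L}{(1-s)^2}\ge\frac{12(1-s\gamma)^3L}{(1-s)^2}.$$

The first bound gives (iii).

For (i), the tangent to $(1-\gamma)^3$ at $\gamma=1/4$ gives $12(1-\gamma)^3\ge\frac{81}8(1-2\gamma)\ge10(1-2\gamma)$. So the left side of (i) is at most

$$\Big(\frac18+\frac1{10}\Big)\frac{(1-s)^2}{\ln2}\le\frac{2(1-t)^2}{5\ln2},$$

and $2/(5\ln2)<0.58<1/(e-1)$.

For (ii), we have $\Delta^2\mu\ge2\ln n\ge L$ and $\Delta^2\gamma m\ge3(1+2s)^2(1-s/2)^3L\ge3L$. The last step holds because $(1+2s)^2(1-s/2)^3$ is log-concave on $[0,1]$, with endpoint values $1$ and $9/8$. ∎

*Proof of Lemma 2.* Since $|A|+|B|=U+X$,

$$S=\frac{mY+\alpha X}{m+\alpha},$$

so $S$ lies between $X$ and $Y$. Fix $A$ and $B$. If $X\notin K$, then $S\in K$ forces $Y\in K$, and Markov's inequality applies. If $X\in K$, then $\mathrm E[\varphi(Y)\mid A,B]\ge\varphi(X)\ge1$ by Jensen's inequality. ∎

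*Proof of Lemma 3.* The search terminates because all scores in $H$ are positive. Assume that it never verifies $x^*$, since otherwise it succeeds.

During counting, $I=I_0\ge I^*$, so only high points are verified. If refinement is reached, $x^*$ is in $H$ and stays there. Hence $H$ never empties and its top is always high. So only high points are verified, and $I$ is lowered only when $I>I^*$. Thus $I\ge cI^*$ throughout.

The search therefore stops with $I_b\ge cI\ge c^2I^*$, or with $T+1$ verified high points. In both cases some verified point is not bad. ∎

### B. Theoretical Guarantee

**Lemma 4.** *Let $\gamma\le1/2$ and $x\in\mathcal D$. Let $M$ satisfy $M\ge\gamma(|q|+|x|)$ and $lM\ge l_0$.*

*(a) If $q^\top x=M$, then $\Pr[\sigma(x)<tM]\le1/e$.*

*(b) If $q^\top x\le c^2M$, then $\Pr[\sigma(x)\ge tM]\le(T+1)/(2n)$.*

*Proof.* Put $\mu=lM$, so that $l(|q|+|x|)\le\mu/\gamma$.

(a) Here $\mathrm EY=\mathrm EX=\mu$ and $\mathrm E(U-X)\le\mu/\gamma-2\mu$. No slot contributes to both $X$ and $U-X$, and distinct slots are independent, so $\mathrm E[X(U-X)]\le\mathrm EX\cdot\mathrm E(U-X)$. Put $r=(1-t)\mu$ and $\beta=1/(e-1)$. The law of total variance and Lemma 1(i) give

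$$\operatorname{Var}Y=\operatorname{Var}X+\frac{\mathrm E[X(U-X)]}m\le\mu+\frac{(1-2\gamma)\mu^2}{\gamma m}\le\beta r^2.$$

Apply Lemma 2 with $K=(-\infty,t\mu)$ and $\varphi(y)=\big(\beta+(\mu-y)/r\big)^2/(1+\beta)^2$. Taking expectations,

$$\Pr[S<t\mu]\le\frac{\beta^2+\beta}{(1+\beta)^2}=\frac1e.$$

(b) Put $W=3\mu/\gamma$. Fact 1 with $z=1$ and Lemma 1(iii) give

$$\Pr[U>W]\le e^{2\mathrm EU-W}\le e^{-\mu}\le\frac1{2n}.$$

Now let $v=\frac12+\frac W{2m}$ and $z=v\sqrt t/\Delta$, so that $z-v=vc/\Delta>0$. When $U\le W$, Fact 1 applied to $\alpha$ with parameter $zm/U>1/2$ gives

$$\mathrm E[e^{Y/z}\mid A,B]\le\exp\Big(\frac X{z-U/(2m)}\Big)\le\exp\Big(\frac X{z-W/(2m)}\Big).$$

Apply Lemma 2 with $K=[t\mu,\infty)$ and $\varphi(y)=e^{(y-t\mu)/z}$. Then apply Fact 1 to $X$, whose mean is at most $c^2\mu$, with parameter $z-W/(2m)>1/2$. This gives

$$\Pr[S\ge t\mu,\ U\le W]\le\exp\Big(\frac{c^2\mu}{z-v}-\frac{t\mu}z\Big)=e^{-\Delta^2\mu/v}\le e^{-L}=\frac T{2n},$$

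where the last inequality is Lemma 1(ii). Adding the two bounds proves (b). ∎

**Theorem 1.** *In the setting of Section III, let $t,m,l_0$ be as in (2). Assume (P) and the following:*

- *(C1) $I_0\ge I^*$;*
- *(C2) $l\,I^*\ge l_0$;*
- *(C3) the guard is used, or $\gamma(|q|+|x|)\le I^*$ for every $x\in\mathcal D$.*

*Then the search returns a point $x$ with $q^\top x\ge c^2I^*$ with probability at least $1/2-1/e$.*

*Proof.* By (1) and (C2), Lemma 4 applies to each point $x$ with

$$M_x=\max\{I^*,\ \gamma(|q|+|x|)\}.$$

Under either alternative in (C3), $x$ is high exactly when $\sigma(x)\ge tM_x$. By (P), $M_{x^*}=I^*$, so part (a) shows that $x^*$ is high with probability at least $1-1/e$.

By part (b), the expected number of high bad points is at most $(T+1)/2$. By Markov's inequality, there are more than $T$ of them with probability at most $1/2$. A union bound and Lemma 3 finish the proof. ∎

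**Corollary 1.** *Run SOSIA with $I_0=|q|$, with $l=\lceil l_0/\gamma\rceil$, and with the guard. For every dataset and query as in Section III that satisfy (P), it succeeds with probability at least $1/2-1/e$.*

*Proof.* Conditions (C1) and (C2) follow from (1). ∎

**Remark 1.** For the unchanged algorithm, Theorem 1 gives the guarantee whenever $1\le I^*\le I_0$ and the norm bound in (C3) holds for all points. Two of these requirements may have been intended in [1]. That paper describes $I_0$ as an upper bound on the inner product, and its Section IV-B writes (P) with $|x|$ in place of $|x^*|$.

### C. Query Time and Space Consumption

The algorithm of Corollary 1 still stores at most $nm$ table entries and computes at most $T+1$ exact inner products. The guard needs one stored norm per point and constant time per scanned point. The larger base multiplies the number of slots to be sampled and hashed by about $1/\gamma$. The second example below shows that, for fixed $n$, a base of order $1/\gamma$ is necessary.

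## VI. Counterexamples

**Theorem 2.** *Fix $c$ and $T$. Run SOSIA as printed, with $I_0=\sqrt{\|q\|_2}$, $l=\lceil l_0\rceil$ and no guard. For each of (C1), (C2) and (C3), there are instances, each with a choice of $\gamma$, that satisfy (P) and the other two conditions and have arbitrarily small success probability.*

*Proof.* Write $\mathbf e_i$ for the $i$-th basis vector and $\mathbf 1_F$ for the indicator vector of a set $F$ of coordinates.

**Without (C1).** Let $\gamma=1/3$ and $q=x^*=\mathbf 1_Q$ with $|Q|=N$. Choose $P\subset Q$ with $c^2N/2\le|P|<c^2N$. The other points are $x_i=\mathbf 1_{P\cup F_i}$, where the sets $F_i$ have size $N$ and are disjoint from $Q$ and from each other. These points are bad, and (P), (C2) and (C3) hold. The transformation is deterministic on binary vectors.

A colliding $x_i$ precedes $x^*$ in the scan and has score at least $2N/(m+1)$. For large $N$, both this score and $|P|$ exceed $\sqrt N\ge I_0$. So if $x_1$ and $x_2$ both collide with the query, the search verifies only bad points before it stops with $I_b\ge cI_0$.

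Each $x_i$ collides under a given hash function with probability $|P|/(2N)\ge c^2/4$. The success probability is therefore at most $2(1-c^2/4)^m$. This tends to $0$ as $n\to\infty$, with $N$ chosen large for each $n$.

**Without (C2).** Let $\gamma\le1/2$, $q=\mathbf e_0$ and $x^*=2\gamma\mathbf e_0$. The other points are $\mathbf e_1,\dots,\mathbf e_{n-1}$. Then (P), (C1) and (C3) hold, and every point except $x^*$ is bad.

Success requires $\mathcal T(x^*)\ne\varnothing$, which has probability at most $2\gamma l$. Since $l$ does not depend on $\gamma$, this tends to $0$ as $\gamma\to0$.

**Without (C3).** Let $\gamma\le1/2$, $q=x^*=\mathbf e_0$ and $\varepsilon=c^2/2$. The other $n-1$ points are $x_i=\varepsilon\mathbf e_0+\mathbf 1_{F_i}$, where the sets $F_i$ are disjoint, have size $m$ and avoid coordinate $0$. These points are bad. Since $I_0=I^*=1$, conditions (P), (C1) and (C2) hold.

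A colliding $x_i$ has $|\mathcal T(x_i)|>ml$. It therefore precedes $x^*$ in the scan, and its score is at least $(l+ml)/(l(m+1))=1\ge tI_0$. Hence the search fails if more than $T$ of the $x_i$ collide.

Generate each random order by giving the slots independent exponential keys of rate $1$. Let $\xi$ be the smallest of the $ml$ keys that the $m$ orders assign to $\mathcal T(q)$, attained at slot $w$ in order $j$. Then $V=e^{-ml\xi}$ is uniform on $(0,1)$.

The point $x_i$ collides if $w\in\mathcal T(x_i)$ and all $ml$ slots of $F_i$ have keys above $\xi$ in order $j$. Given the keys of $\mathcal T(q)$, these $n-1$ events are independent, each with probability $\varepsilon V$. For $n>T$, the success probability is thus at most

$$\sum_{k=0}^T\int_0^1\binom{n-1}k(\varepsilon u)^k(1-\varepsilon u)^{n-1-k}\,du\le\frac{T+1}{\varepsilon n}=\frac{2(T+1)}{c^2n}.$$

Here we substituted $p=\varepsilon u$ and used $\int_0^1\binom{n-1}kp^k(1-p)^{n-1-k}\,dp=1/n$. The bound tends to $0$ as $n\to\infty$. ∎

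The last construction works for every prescribed $m$ and $l$, so no data-independent choice of these parameters rescues the printed algorithm under (P) alone. It also gives the figure $0.081$ quoted in Section I. These are worst-case instances, and they do not bear on the experiments reported in [1].

## VII. Conclusion

The main theorem of [1] fails as printed. In the setting of Section III, its conclusion holds under its original hypothesis, with the original number of tables, once the search starts at $|q|$, the base is enlarged by $1/\gamma$, and the guard is added. The proof needs one threshold for the search and two moment computations for the score, which lies between the true set overlap and its linear estimate.
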